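# PERFECT DUALITY FOR CONVEX PROGRAMS IN HADAMARD SPACES

Claude

*Autonomous unpublished manuscript*

## Abstract

Duffin proved that a convex program in $R^n$ is in perfect duality with a Lagrange program containing a vanishing linear term. Later work showed that this term may vanish along a single ray. Here both results are freed from linear structure. The data are lower semicontinuous, geodesically convex functions on a complete CAT(0) space, and the linear term is replaced by the pairing with a tangent vector at a fixed point. Perfect duality holds for any number of constraints and without a constraint qualification. For programs of finite value, an exact formula gives the dual value before the limit is taken. If the space also has finite dimension, one ray of tangent vectors suffices. If in addition geodesics extend, the multiples of one Busemann function suffice. Conversely, a uniquely geodesic space in which the exact formula always holds is CAT(0).

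## 1. Introduction.

Let $X$ be a *Hadamard space*, that is, a complete CAT(0) space. Examples are $R^n$, Hilbert space, hyperbolic space, the positive definite matrices with their invariant metric, and complete trees and Euclidean buildings. A function $X\to(-\infty,+\infty]$ is called *closed convex* if it is lower semicontinuous and convex along geodesics. Our subject is the following problem.

**Program P.** *Let $g_0$ and $g_i$, $i\in I$, be closed convex functions on $X$, where $I$ is any index set. Find*
$$M_P=\inf g_0(z)$$
*under the constraints*
$$g_i(z)\le 0,\qquad i\in I.$$

A point is *feasible* if it satisfies the constraints and $g_0$ is finite there.

Even in the plane, the ordinary Lagrange dual can have a value below $M_P$. For finitely many finite convex functions on $R^n$, Duffin [9] closed the gap by adding a term $w\cdot z$ to the Lagrange function and letting $w$ tend to zero.

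To imitate this in $X$, fix a point $o$ and let $T$ be the tangent cone at $o$. Write $|z|=d(o,z)$, and let $\log z\in T$ be the vector of length $|z|$ pointing towards $z$. A *multiplier* is a family $\lambda=(\lambda_i)_{i\in I}$ of nonnegative numbers with finite support. Put
$$g_\lambda=g_0+\sum_{\lambda_i>0}\lambda_ig_i,\qquad L(z,\lambda,w)=g_\lambda(z)+\langle w,\log z\rangle\quad (w\in T).$$

**Program Q.** *Find*
$$M_Q=\lim_{\varepsilon\downarrow0}q(\varepsilon),$$
*where*
$$q(\varepsilon)=\sup_{|w|\le\varepsilon}h(w),\qquad h(w)=\sup_\lambda\inf_zL(z,\lambda,w).$$

For $X=R^n$ and $o=0$ this is the value of Duffin's Program Q. We call P *consistent* if $M_P<+\infty$, and Q *consistent* if $M_Q>-\infty$. The next notion is taken from [9].

**DEFINITION.** Two programs are in *perfect duality* if

(a) whenever either is consistent with finite value, the other is consistent, and

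(b) whenever both are consistent, their values are finite and equal.

Theorem 1 states that P and Q are in perfect duality in every Hadamard space. When $M_P$ is finite or Q is consistent, it also gives the exact formula
$$q(\varepsilon)=p(\varepsilon):=\inf\{g_0(z)+\varepsilon|z| : z\text{ feasible}\},\qquad\varepsilon>0.\tag{1}$$
Under the same assumption, Theorem 2 states that $w$ may tend to zero along one fixed ray if $X$ has finite dimension. Local compactness is not required. If geodesics also extend, Theorem 3 replaces the tangent term by a multiple of one Busemann function, so that the Lagrange function is convex in $z$. Theorem 4 is a converse: among uniquely geodesic spaces, formula (1) forces the CAT(0) inequality.

The closest earlier work is set in vector spaces. Duffin and Jeroslow [10] and Jeroslow [17] allowed infinitely many constraints in $R^n$ and reduced the perturbation to a ray. Borwein derived such results from conjugate duality [6] and from Helly's theorem [7], and Karney and Morley [18] gave a primal treatment. Blair, Duffin and Jeroslow [5] obtained a minimax version under a semireflexivity hypothesis. More history is given in [12]. Theorems 1–3 carry the perfect duality and the ray theorem beyond vector spaces. No novelty is claimed for them when $X$ is a Euclidean or Hilbert space, and they do not address other locally convex spaces. They do enlarge the scope of Duffin's original programs in $R^n$ to a class of nonconvex functions (Section 9).

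Conjugate functions on curved spaces have been defined through tangent vectors [4] and through Busemann functions [2, 13, 14], and subgradients in tangent cones are studied in [20]. I know of no counterpart of Duffin's theorem in that literature. The usual proof by biconjugation is unavailable, because a convex function need not be the supremum of its minorants $\text{const}-\langle w,\log z\rangle$. Moreover $L$ need not be convex in $z$.

The proofs use two devices instead. The first trades the term $\varepsilon|z|$ for a tangent term at an arbitrarily small cost in the infimum. The second is a substitute for the relative interior of a convex subset of $T$. It is built from Kleiner's barycentric simplices [19] and Ivanov's form of Helly's theorem [16].

## 2. Hadamard spaces and tangent cones.

The following standard facts can be found in [1, 8]. Let $x_s$ denote the point at fraction $s$ of the segment $[x_0,x_1]$. A geodesic space is CAT(0) exactly when
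$$d(a,x_s)^2\le(1-s)d(a,x_0)^2+s\,d(a,x_1)^2-s(1-s)d(x_0,x_1)^2\tag{2}$$
always holds. In such a space
$$d(x_s,y_s)\le(1-s)d(x_0,y_0)+s\,d(x_1,y_1).\tag{3}$$

*Intersection property.* In a Hadamard space, a downward directed family of nonempty bounded closed convex sets has a common point. Hence a closed convex function with bounded sublevel sets attains its infimum.

*The tangent cone.* The space $T$ is the Euclidean cone over the completed space of directions at $o$. Its apex is written $0$. With $\langle v,w\rangle=|v||w|\cos\angle(v,w)$, its metric is given by $d(v,w)^2=|v|^2+|w|^2-2\langle v,w\rangle$. It is a Hadamard space [8, II.3.19], and multiplication by $\theta>0$ is a similarity of $T$ onto itself. The map $\log$ is 1-Lipschitz, so
$$\langle\log x,\log z\rangle\ge\tfrac12\big(|x|^2+|z|^2-d(x,z)^2\big).\tag{4}$$
The right side is the quasilinearization of Berg and Nikolaev [3]. For a unit vector $v$,
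$$-\langle w,v\rangle=\lim_{t\to\infty}\big(d(w,tv)-t\big).\tag{5}$$
It follows that $\langle w,v\rangle$ is concave in $w$ for every $v\in T$.

Two elementary facts about convex functions will also be needed. The first is due to Fan, Glicksberg and Hoffman [11], and its proof is unchanged in the present setting.

*The alternative.* Let $f_1,\dots,f_k$ be finite convex functions on a nonempty convex set $K$, and suppose that at no point are they all negative. Then some convex combination of them is nonnegative on $K$. To see this, separate the origin from the open convex set of those $t\in R^k$ for which some $z\in K$ has $f_j(z)<t_j$ for all $j$.

*The growth estimate.* Let $g$ be convex and finite at a point $a$ of a convex set $S$. Suppose $g\ge m$ at all points of $S$ within distance $R$ of $a$. Convexity along the segments issuing from $a$ gives
$$g(z)\ge m-\frac{g(a)-m}{R}\,d(a,z),\qquad z\in S.\tag{6}$$
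In particular every closed convex function is at least $-A(1+|z|)$ for some $A\ge0$.

## 3. Three counterexamples.

The working hypothesis of the paper is
$$q(\varepsilon)>-\infty\quad\text{for every }\varepsilon>0.\tag{F}$$
In the report version of [9], condition (F) is itself the definition of consistency for Q. We use $M_Q>-\infty$ for the following reason. On the real line take no constraints, and let $g_0(z)=-z$ for $z\le0$ and $g_0(z)=-\ln(1+z)$ for $z\ge0$. Then P is consistent and (F) holds, but both values are $-\infty$. The equality $M_P=M_Q$ will be proved under (F) alone.

Next, a single ray does not suffice in infinite dimension. In $\ell^2$, with coordinates $z_0,z_1,\dots$, take
$$g_0=z_0,\qquad g_1=\sum_{k\ge1}2^{-k}(z_k-z_0)^2.$$
Only the origin is feasible, so $M_P=0$. Suppose $L(\cdot,\lambda,w)\ge-c$. Testing at the points $t(e_0+\dots+e_N)$, $t\in R$, gives
$$(1+w_0+\dots+w_N)^2\le4c\lambda_12^{-N}.$$
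Thus $\sum w_k=-1$. So on any ray from the origin, $h=-\infty$ except at one point at most.

Finally, convexity in some system of coordinates is not enough for Duffin's theorem. In the complex plane take $g_0=0$ and $g_1=\exp\operatorname{Re}\zeta$, where $\zeta=ze^{i|z|^2}$, and use the linear term $w\cdot z$. The program is convex in $\zeta$ and is inconsistent. Every ray from the origin contains arbitrarily remote points with $g_1\le1$, so $h(w)=-\infty$ for $w\ne0$. But $h(0)=0$. Hence $M_Q=0$ and perfect duality fails.

## 4. Support terms and multipliers.

At a feasible point, $L(z,\lambda,w)\le g_0(z)+|w||z|$. Also, an interchange of infima shows that $p(\varepsilon)$ decreases to $M_P$ as $\varepsilon\downarrow0$. This gives the duality inequalities
$$q(\varepsilon)\le p(\varepsilon),\qquad M_Q\le M_P.\tag{7}$$
The reverse inequalities come from two lemmas.

**Support Lemma.** *Let $F$ be closed convex, and let $0\le\varepsilon'<\varepsilon$ and $r<r'$. If $F(z)+\varepsilon'|z|\ge r'$ on $X$, then there is $w\in T$ with $|w|\le\varepsilon$ such that*
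$$F(z)+\langle w,\log z\rangle\ge r\quad\text{on }X.$$

*Proof.* We may assume $F\not\equiv+\infty$. Put $\delta=(r'-r)/\varepsilon$ and $\rho(z)=(\delta^2+|z|^2)^{1/2}$. The closed convex function $F+\varepsilon\rho$ is at least $r'+(\varepsilon-\varepsilon')|z|$, so it has a minimum point $x$. Let $t=\varepsilon/\rho(x)$. By concavity of the square root,
$$\varepsilon\rho(z)\le\varepsilon\rho(x)+\tfrac t2(|z|^2-|x|^2).$$
Therefore $x$ also minimizes $F+\frac t2|\cdot|^2$. Compare $x$ with the point at fraction $s$ of $[x,z]$, use (2), divide by $s$, and let $s\downarrow0$. The result is
$$F(z)+\tfrac t2|z|^2\ge F(x)+\tfrac t2|x|^2+\tfrac t2d(x,z)^2.$$
Take $w=t\log x$, so that $|w|\le\varepsilon$. By (4),
$$F(z)+\langle w,\log z\rangle\ge F(x)+t|x|^2.$$
Finally $t|x|^2=\varepsilon\rho(x)-\varepsilon\delta^2/\rho(x)\ge\varepsilon|x|-\varepsilon\delta$. So the right side is at least $r'-\varepsilon\delta=r$. QED.

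By this lemma and the bound $\langle w,\log z\rangle\le|w||z|$, condition (F) says exactly that for each $\varepsilon>0$ some function $g_\lambda+\varepsilon|\cdot|$ is bounded below. Thus (F) does not depend on the choice of $o$.

For a finite set $J\subset I$ and $\eta>0$ let
$$S(J,\eta)=\{z : g_i(z)\le\eta\text{ for }i\in J\}.$$

**Multiplier Lemma.** *Let $\varepsilon'\ge0$, and suppose $g_0(z)+\varepsilon'|z|\ge r'$ on $S(J,\eta)$. Assume either that P is consistent, or that $g_{\lambda^0}+\varepsilon'|\cdot|$ is bounded below for some multiplier $\lambda^0$ supported in $J$. Then $q(\varepsilon)\ge r'$ for every $\varepsilon>\varepsilon'$.*

*Proof.* Let $K$ be the convex set on which $g_0$ and all $g_i$, $i\in J$, are finite. We first find $\lambda$ supported in $J$ with
$$g_\lambda(z)+\varepsilon'|z|\ge r'\quad\text{on }K.\tag{8}$$
If $K$ is empty there is nothing to do. Otherwise the alternative gives nonnegative numbers $\mu_0$ and $\mu_i$, $i\in J$, of sum one, with
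$$\mu_0\big(g_0+\varepsilon'|\cdot|-r'\big)+\sum_J\mu_i(g_i-\eta)\ge0\quad\text{on }K.$$
If $\mu_0>0$, take $\lambda_i=\mu_i/\mu_0$. If $\mu_0=0$, then $\sum_J\mu_ig_i\ge\eta$ on $K$. In that case no point is feasible, so $\lambda^0$ exists, and $\lambda_i=\lambda_i^0+N\mu_i$ satisfies (8) for large $N$.

Now add $s>0$ to each $\lambda_i$, $i\in J$, and call the new multiplier $\lambda^s$. Then $g_{\lambda^s}=+\infty$ off $K$. Choose $A\ge0$ with $\sum_Jg_i(z)\ge-A(1+|z|)$. By (8),
$$g_{\lambda^s}(z)+(\varepsilon'+sA)|z|\ge r'-sA\quad\text{on }X.$$
For small $s$ the Support Lemma yields $q(\varepsilon)\ge r'-sA$. Let $s\downarrow0$. QED.

## 5. The perfect duality of P and Q.

**THEOREM 1.** *Let $X$ be any Hadamard space and $o$ any point of $X$.*

(i) *Condition (F) holds if $M_P$ is finite or if Q is consistent.*

(ii) *If (F) holds, then $q(\varepsilon)=p(\varepsilon)$ for every $\varepsilon>0$, and $M_Q=M_P$.*

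(iii) *Programs P and Q are in perfect duality.*

*Proof.* (i) If Q is consistent, then $q(\varepsilon)\ge M_Q>-\infty$. Suppose instead that $M_P$ is finite, and fix $\varepsilon>0$. Take a feasible point $a$, and put $m=M_P-1$ and $R=2(g_0(a)-m)/\varepsilon$. The sets
$$\{z\in S(J,\eta) : d(a,z)\le R,\ g_0(z)\le m\}$$
are bounded, closed, convex and directed downward. They have no common point, so one of them is empty. For that $J$ and $\eta$, estimate (6) shows that $g_0+\frac\varepsilon2|\cdot|$ is bounded below on $S(J,\eta)$. The Multiplier Lemma gives $q(\varepsilon)>-\infty$.

(ii) Let $0<\varepsilon'<\varepsilon$, and let $r'<p(\varepsilon')$ be real. By (F) there are $\lambda^0$ and a real $c$ with $g_{\lambda^0}+\frac{\varepsilon'}2|\cdot|\ge c$. Consider the closed convex sets
$$\{z\in S(J,\eta) : g_0(z)+\varepsilon'|z|\le r'\},$$
where $J$ contains the support of $\lambda^0$ and $\eta\le1$. On each of them
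$$\tfrac{\varepsilon'}2|z|\le r'+\sum\lambda_i^0-c,$$
so they are bounded. They have no common point, because $r'<p(\varepsilon')$. Hence one is empty, and the Multiplier Lemma gives $q(\varepsilon)\ge r'$. Together with (7) this shows
$$p(\varepsilon')\le q(\varepsilon)\le p(\varepsilon).$$

If P is inconsistent, then $p\equiv+\infty$. Otherwise $p$ is finite on $(0,\infty)$ by (7) and (F). It is concave, being an infimum of affine functions, and so it is continuous there. In both cases, letting $\varepsilon'\uparrow\varepsilon$ gives $q(\varepsilon)=p(\varepsilon)$. Letting $\varepsilon\downarrow0$ gives $M_Q=M_P$.

(iii) If either program has a finite value, then (i) and (ii) show that the other has the same value. This proves (a). If both are consistent, then $-\infty<M_Q=M_P<+\infty$, which is (b). QED.

## 6. Frames in a convex set.

In $R^n$ the ray theorem can be deduced from the line segment principle for relative interiors [21, Theorem 6.1]. The cone $T$ need not be a vector space or even locally compact, so a replacement is needed.

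The *dimension* $\dim Y$ of a metric space will mean the supremum of the covering dimensions of its compact subsets. Kleiner [19] proved that this equals the geometric dimension in spaces with an upper curvature bound. In particular the space of directions at $o$ has dimension at most $\dim X-1$, and so $\dim T\le\dim X$.

We use two results of Ivanov [16, Theorem 1.1 and Lemma 2.1]. Let $Y$ be a Hadamard space with $\dim Y\le k$, where $k\ge1$.

*Helly's theorem.* A finite family of convex subsets of $Y$ has a common point if every subfamily of at most $k+1$ sets has one. The sets need not be open or closed.

*The facet lemma.* Under any continuous map of a $(k+1)$-simplex into $Y$, the images of the $k+2$ facets have a common point.

We also use barycenters [22, Sections 4 and 6]. Let $\mu$ be a system of nonnegative weights of sum one on a finite subset $A$ of a Hadamard space. Then $\sum\mu_ad(\cdot,a)^2$ has a unique minimum point $\beta(\mu)$. This point lies in every closed convex set containing the support of $\mu$. For fixed $A$ it is a Lipschitz function of $\mu$.

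Let $Y$ be a closed convex subset of a Hadamard space $Z$. Take $c\in Y$ and $a_0,\dots,a_k\in Y\setminus\{c\}$. Let $B_i$ and $U_i$ be the closed and open balls of $Z$ with center $a_i$ and radius $d(a_i,c)$, and put
$$V_i=\bigcap_{j\ne i}U_j.$$
We call these data a *$k$-frame for $Y$ with center $c$* if
$$B_0\cap\dots\cap B_k=\{c\}\qquad\text{and}\qquad V_i\cap Y\ne\emptyset\ \text{ for every }i.$$
The next lemma is a form of Kleiner's theorem on nondegenerate barycentric simplices. A proof is included for completeness.

**Frame Lemma.** *If $\dim Y\ge m\ge1$, then $Y$ has a $k$-frame for some $k\ge m$.*

*Proof.* Suppose first that, for every finite $A\subset Y$, each barycenter of weights on $A$ is also a barycenter of weights on at most $m$ points of $A$. Then the set $N_A$ of these barycenters is a finite union of Lipschitz images of simplices of dimension at most $m-1$. It is compact and has Hausdorff dimension at most $m-1$. Hence its covering dimension is at most $m-1$ [15, Chapter VII].

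Let $K\subset Y$ be compact and let $\delta>0$. Cover $K$ by open $\delta$-balls with centers in a finite set $A\subset K$, and take a subordinate partition of unity $\mu(x)$. The continuous map $x\mapsto\beta(\mu(x))$ sends $K$ into $N_A$ and moves each point by at most $\delta$. Pull back an open cover of $N_A$ of mesh at most $\delta$ and multiplicity at most $m$. This gives an open cover of $K$ of mesh at most $3\delta$ and multiplicity at most $m$. Since $\delta$ and $K$ are arbitrary, $\dim Y\le m-1$, a contradiction.

So there are a finite $A\subset Y$ and a barycenter $c$ which requires more than $m$ points of $A$. Let $\{a_0,\dots,a_k\}\subset A$ be a minimal set carrying weights with barycenter $c$. Then $k\ge m$, and no $a_i$ equals $c$. At a point of $\bigcap B_i$ the weighted sum of squared distances is no larger than at $c$, so that point is $c$.

Suppose $V_i\cap Y$ is empty. Apply the alternative on $Y$ to the functions $d(\cdot,a_j)^2-d(c,a_j)^2$, $j\ne i$. It gives weights on these $a_j$ for which $c$ minimizes the weighted sum over $Y$. The barycenter of these weights lies in $Y$, so it equals $c$. This contradicts minimality. QED.

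**Center Lemma.** *Suppose $\dim Y\le k$, where $k\ge1$, and let $c$ be the center of a $k$-frame for $Y$.*

(i) *A convex subset of $Y$ which meets every $V_i$ contains $c$.*

(ii) *There is a compact set $N\subset Y\setminus\{c\}$ such that, for every $x\in Y$, the point $c$ lies on a segment from $x$ to a point of $N$.*

*Proof.* (i) Let $E$ be the subset. Any $k+1$ of the sets $E,\ B_0\cap Y,\dots,B_k\cap Y$ have a common point. Indeed, if $E$ is omitted take $c$, and if $B_i\cap Y$ is omitted take a point of $E\cap V_i$. By Helly's theorem all the sets have a common point, which can only be $c$.

(ii) Choose $y_i\in V_i\cap Y$, and let $\Delta'$ be a simplex with vertices $e_0,\dots,e_k$. Successive coning along segments gives a continuous map $\varphi:\partial\Delta'\to Y$ which sends each face into the convex hull of the corresponding points $y_i$. The face opposite $e_i$ goes into $U_i$. Since $c\notin U_i$, the compact set $N=\varphi(\partial\Delta')$ omits $c$.

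Given $x\in Y$, extend $\varphi$ to $\Delta'$ by sending the center of $\Delta'$ to $x$ and coning along segments. Then let $\Delta$ be the cone over $\Delta'$ with a new vertex, send that vertex to $c$, and cone again. These extensions are continuous by (3). The facet of $\Delta$ opposite $e_i$ is mapped into $B_i$, and the remaining facet is $\Delta'$. By the facet lemma, $\varphi(\Delta')$ meets $\bigcap B_i=\{c\}$. But $\varphi(\Delta')$ is the union of the segments from $x$ to points of $N$. QED.

## 7. The ray program.

A fixed vector $w\in T$ defines a program with only one perturbation parameter.

**Program R.** *Find*
$$M_R=\lim_{\theta\downarrow0}\ \sup_\lambda\inf_z\big[g_\lambda(z)+\theta\langle w,\log z\rangle\big].$$

**THEOREM 2.** *Suppose $\dim T<\infty$, as is the case when $\dim X<\infty$, and suppose (F) holds. Then there is $w\in T$ with the following properties.*

(i) *The limit $M_R$ exists and equals $M_P$.*

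(ii) *If $M_P$ is finite, there is a constant $C$ such that for each $0<\theta<1$ some multiplier $\lambda$ satisfies*
$$g_\lambda(z)+\theta\langle w,\log z\rangle\ge M_P-C\theta\quad\text{for all }z\in X.$$

(iii) *The same $w$ has properties (i) and (ii) for every program obtained by replacing each $g_i$, $i\in I$, by $g_i-\alpha_i$, with arbitrary real numbers $\alpha_i$. The constant $C$ may change.*

*Proof.* Let $u_s$ be the point at fraction $s\in(0,1)$ of a segment $[u_0,u_1]$ in $T$. Concavity of the pairing gives
$$L\big(z,(1-s)\lambda+s\lambda',u_s\big)\ge(1-s)L(z,\lambda,u_0)+sL(z,\lambda',u_1).$$
So for real $r_0$ and $r_1$,
$$h(u_0)>r_0\ \text{ and }\ h(u_1)>r_1\quad\Longrightarrow\quad h(u_s)>(1-s)r_0+sr_1.\tag{9}$$
In particular the sets $\{h>r\}$ and the set $D=\{h>-\infty\}$ are convex. Let $Y$ be the closure of $D$. It is convex by (3), and condition (F) says exactly that $0\in Y$.

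The vector $w$ will be chosen in terms of $Y$ alone. The replacement in (iii) changes $L(\cdot,\lambda,u)$ by a finite constant for each $\lambda$, so it does not change $D$. Hence (iii) will follow from the proof of (i) and (ii).

If $Y=\{0\}$, then $h(0)=M_Q=M_P$, and we take $w=0$ and $C=1$. Otherwise $Y$ contains a segment, so $1\le\dim Y<\infty$. Take a $k$-frame for $Y$ in $T$ with $k\ge\dim Y$, and let $w$ be its center. Each open set $V_i$ meets $Y$, so it contains a point $y_i\in D$. Fix a real number $\gamma<\min_ih(y_i)$.

Let $0<\theta<1$. Since $Y$ is convex and contains $0$, we have $\theta Y\subset Y$. Multiplication by $\theta$ therefore carries the frame to another $k$-frame for $Y$. The new frame has center $\theta w$ and open sets $\theta V_i$.

Let $r<M_P$ be real. By Theorem 1 there are vectors $u$, arbitrarily close to $0$, with $h(u)>r$. Let $y_i'$ be the point at fraction $\theta$ of $[u,y_i]$. By (3),
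$$d(y_i',\theta y_i)\le(1-\theta)|u|.$$
So if $|u|$ is small, then $y_i'\in\theta V_i$ for every $i$. By (9), all the $y_i'$ belong to the convex set
$$E=\{h>(1-\theta)r+\theta\gamma\}\subset Y.$$
Part (i) of the Center Lemma, applied to the new frame, shows that $\theta w\in E$. Letting $r\uparrow M_P$ gives
$$h(\theta w)\ge(1-\theta)M_P+\theta\gamma.\tag{10}$$
This holds trivially also when $M_P=-\infty$.

On the other hand, $h(\theta w)\le p(\theta+\theta|w|)$ by (7), and the right side tends to $M_P$. This proves (i). If $M_P$ is finite, put $C=|M_P-\gamma|+1$. Then (10) gives $h(\theta w)>M_P-C\theta$, which is (ii). QED.

## 8. The Busemann program.

The Busemann function of a unit speed geodesic ray $\xi$ is
$$b_\xi(z)=\lim_{t\to\infty}\big(d(z,\xi(t))-t\big).$$
It is convex and 1-Lipschitz, and in $R^n$ it is affine. Let $b$ be a nonnegative multiple of a Busemann function. The inner problem of the next program is an unconstrained convex problem.

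**Program S.** *Find*
$$M_S=\lim_{\theta\downarrow0}\ \sup_\lambda\inf_z\big[g_\lambda(z)+\theta b(z)\big].$$

**THEOREM 3.** *Let $X$ be a Hadamard space of dimension $n$, $1\le n<\infty$, in which every segment extends to a geodesic line. Suppose (F) holds. Then $b$ can be chosen so that $M_S$ exists and equals $M_P$.*

*If $M_P$ is finite, there is also a constant $C$ such that for each $0<\theta<1$ some multiplier $\lambda$ satisfies*
$$g_\lambda+\theta b\ge M_P-C\theta\quad\text{on }X.\tag{11}$$
*If in addition every $g_i$ is finite wherever $g_0$ is, then $C$ can be chosen so that $\lambda$ needs at most $n$ nonzero components.*

*Proof.* Since (F) is independent of the base point, we are free to choose $o$. Apply the Frame Lemma with $Y=Z=X$ and $m=n$, and let $o$ be the center of the frame. Let $N$ be the compact set of the Center Lemma.

We claim that each unit vector $u\in T$ makes the angle $\pi$ with some ray issuing from $o$. Choose points $x_j\ne o$ whose directions tend to $u$, and points $y_j\in N$ with $o\in[x_j,y_j]$. The directions of $x_j$ and $y_j$ make the angle $\pi$. A subsequence of the $y_j$ converges to a point $y\ne o$. Since $\log$ is continuous, the direction $v$ of $y$ makes the angle $\pi$ with $u$. Extending $[o,y]$ gives the required ray $\xi$.

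For this ray, $d(z,\xi(t))\ge d(\log z,tv)$. So (5) gives $b_\xi(z)\ge-\langle v,\log z\rangle$. The triangle inequality for angles gives $\angle(u,\log z)+\angle(v,\log z)\ge\pi$ when $z\ne o$. Therefore
$$\langle u,\log z\rangle\le b_\xi(z)\le|z|.$$

Let $w$ be the vector of Theorem 2. Write $w=|w|u$ with $u$ a unit vector, and put $b=|w|b_\xi$. Then
$$h(\theta w)\le\sup_\lambda\inf_z[g_\lambda+\theta b]\le p(\theta+\theta|w|).$$
Thus $M_S=M_P$. Inequality (11) follows from Theorem 2(ii).

For the last assertion we use Helly's theorem, as Borwein [7] did in $R^n$. Let $\lambda$ satisfy (11) and have support $J$. Put $r=M_P-(C+1)\theta$, and choose $\eta>0$ with $\eta\sum\lambda_i\le\theta$. By (11), the convex sets
$$\{g_0+\theta b<r\}\qquad\text{and}\qquad\{g_i<\eta\},\quad i\in J,$$
have no common point. Hence some subfamily of at most $n+1$ of them has none. This subfamily includes the first set, because the others share a feasible point. Let $J'\subset J$ index its remaining members, so that $J'$ has at most $n$ elements.

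On the set where $g_0$ is finite, the alternative gives a convex combination
$$\mu_0(g_0+\theta b-r)+\sum_{J'}\mu_i(g_i-\eta)\ge0.$$
Evaluation at a feasible point shows that $\mu_0>0$. The multiplier $\mu_i/\mu_0$, $i\in J'$, satisfies (11) with $C+1$ in place of $C$. QED.

## 9. Programs in normal coordinates.

Let $X$ be a Hadamard manifold, that is, a complete simply connected Riemannian manifold of nonpositive sectional curvature. Then $T=R^n$, and $\log$ is the inverse of the exponential map $\exp_o$. In these coordinates the tangent term is an ordinary linear function.

**COROLLARY.** *Let $G_j=g_j\circ\exp_o$, $j=0,\dots,m$, where the $g_j$ are finite convex functions on an $n$-dimensional Hadamard manifold. Then Duffin's Programs P and Q for the functions $G_j$ on $R^n$, formed with the Lagrange function*
$$G_0(z)+\sum_{j=1}^m\lambda_jG_j(z)+w\cdot z,$$
*are in perfect duality, with consistency understood as in Section 1. Under (F), the vector $w$ may tend to zero along a fixed ray.*

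*Proof.* Finite convex functions on a Riemannian manifold are continuous. Apply Theorems 1 and 2, and change variables by $\exp_o$. Duffin bounds $w$ in the maximum norm, which leads to the same limit $M_Q$. QED.

Duffin's theorem is the case of a flat metric. For a curved example take the positive definite matrices, with $o$ the identity. Then $T$ is the space of symmetric matrices and $\exp_o$ is the matrix exponential. The geodesics have the form $S^{1/2}e^{tH}S^{1/2}$. So the corollary applies to all functions
$$G(Z)=\operatorname{tr}(Ae^Z)+\operatorname{tr}(Be^{-Z})+\alpha\operatorname{tr}Z+\alpha',$$
where $A$ and $B$ are positive semidefinite and $\alpha,\alpha'$ are real. Indeed, along a geodesic the first two terms are nonnegative combinations of exponentials and the rest is affine.

Such functions need not be convex in $Z$. Let $G(s,t)$ be the upper left entry of the exponential of $\begin{pmatrix}-t&s\\ s&0\end{pmatrix}$. Diagonalization shows that $t^2G(s,t)\to s^2$ as $t\to\infty$ with $s$ fixed. The values of $\tau^2G$ at $(0,\tau)$ and $(2,3\tau)$ therefore tend to $0$ and $4/9$. At the midpoint $(1,2\tau)$ the limit is $1/4$, which exceeds their average $2/9$.

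## 10. The necessity of nonpositive curvature.

Programs P and Q make sense in any metric space in which two points are joined by exactly one segment. The cone $T$ is then formed with Alexandrov's upper angle, which satisfies the triangle inequality [8, I.1.12–14]. The bound $\langle w,\log z\rangle\le|w||z|$ remains true. We show that the exact formula (1) does not extend to any of these spaces other than the CAT(0) spaces.

**THEOREM 4.** *Let $X$ be a uniquely geodesic metric space. Suppose that $q(1)=p(1)$ for every base point and every Program P having a finite value and at most two constraints. Then $X$ is CAT(0).*

*Proof.* Let $\sigma$ be a segment parametrized by arc length $s\in[0,l]$. A function which is affine in $s$ on $\sigma$ and equals $+\infty$ elsewhere is closed convex. Only such functions will be used. Take any base point $a$, and put $r(s)=d(a,\sigma(s))$.

*First, $r$ is convex.* Let $s_0=(1-\tau)s_1+\tau s_2$ with $0<\tau<1$. On $\sigma$ take $g_0=0$, $g_1=s-s_0$ and $g_2=s_0-s$. Then $p(1)=r(s_0)$. Average the values of $L$ at $\sigma(s_1)$ and $\sigma(s_2)$ with weights $1-\tau$ and $\tau$. The multiplier terms cancel, and so
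$$r(s_0)=q(1)\le(1-\tau)r(s_1)+\tau r(s_2).$$

*Next we derive an inequality for triangles.* Let $\sigma$ run from $x$ to $y$, where $a,x,y$ are distinct, and put $\kappa_a=r'(0+)$. Take $g_0=-\kappa_as$ on $\sigma$ and no constraints. Since $r$ is convex, $p(1)=d(a,x)$. So there are vectors $w_j$ with $|w_j|\le1$ and $h(w_j)\to d(a,x)$. Evaluation of $L$ at $x$ shows that $w_j$ tends to the unit direction of $x$. Evaluation at $y$ then gives
$$d(a,y)\cos\angle_a(x,y)\ge d(a,x)+\kappa_al.\tag{12}$$

Now let $x$ be the midpoint of a nondegenerate segment $[a,a']$ which omits $y$. The function $d(a,\cdot)+d(a',\cdot)$ has a minimum at $x$, so $\kappa_a+\kappa_{a'}\ge0$. Adding (12) for $a$ and for $a'$ yields
$$d(a,y)\cos\angle_a(a',y)+d(a',y)\cos\angle_{a'}(a,y)\ge d(a,a').\tag{13}$$

*Finally we deduce (2).* Let $\gamma$ be a unit speed segment which omits $y$, and put $f(t)=\frac12d(\gamma(t),y)^2$. By the first step $f$ is convex. Let $t<t'$, $a=\gamma(t)$, $a'=\gamma(t')$ and $\alpha=\angle_a(a',y)$. We recall the proof of the first variation inequality. Let $y(s)$ be the point of $[a,y]$ at distance $s$ from $a$. Given $\delta>0$, the definition of the upper angle shows that for all small $s,\tau>0$,
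$$d(\gamma(t+\tau),y)-d(a,y)\le d(\gamma(t+\tau),y(s))-s\le\big(s^2+\tau^2-2s\tau(\cos\alpha-\delta)\big)^{1/2}-s.$$
Divide by $\tau$, let $\tau\downarrow0$, and then let $\delta\downarrow0$. Doing the same at $a'$ in the reverse direction, we obtain
$$f'(t+)\le-d(a,y)\cos\angle_a(a',y),\qquad f'(t'-)\ge d(a',y)\cos\angle_{a'}(a,y).$$
By (13), $f'(t'-)-f'(t+)\ge t'-t$. Hence $f(t)-\frac12t^2$ is convex, which is inequality (2) for the point $y$ and the segment $\gamma$. If $y$ lies on $\gamma$, then (2) holds with equality. So $X$ is CAT(0). QED.

Theorems 1 and 4 together show that a complete uniquely geodesic space is a Hadamard space if and only if formula (1) holds at every base point for every Program P of finite value. This converse concerns the exact formula. No converse is asserted for the weaker equality $M_P=M_Q$.

## References

[1] Bačák, M., *Convex Analysis and Optimization in Hadamard Spaces*, De Gruyter, Berlin, 2014.

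[2] Bento, G. C., J. X. Cruz Neto and I. D. L. Melo, "Busemann-coupling subdifferentials and Fenchel biconjugation on Hadamard manifolds", arXiv:2602.14258.

[3] Berg, I. D. and I. G. Nikolaev, "Quasilinearization and curvature of Aleksandrov spaces", Geom. Dedicata 133 (2008), 195–218.

[4] Bergmann, R., R. Herzog, M. Silva Louzeiro, D. Tenbrinck and J. Vidal-Núñez, "Fenchel duality theory and a primal-dual algorithm on Riemannian manifolds", Found. Comput. Math. 21 (2021), 1465–1504.

[5] Blair, C. E., R. J. Duffin and R. G. Jeroslow, "A limiting infisup theorem", J. Optim. Theory Appl. 37 (1982), 163–175.

[6] Borwein, J. M., "A note on perfect duality and limiting Lagrangeans", Math. Programming 18 (1980), 330–337.

[7] Borwein, J. M., "The limiting Lagrangian as a consequence of Helly's theorem", J. Optim. Theory Appl. 33 (1981), 497–513.

[8] Bridson, M. R. and A. Haefliger, *Metric Spaces of Non-Positive Curvature*, Springer, Berlin, 1999.

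[9] Duffin, R. J., "Convex analysis treated by linear programming", Report 72-12, Carnegie-Mellon University, 1972; Math. Programming 4 (1973), 125–143.

[10] Duffin, R. J. and R. G. Jeroslow, "Lagrangean functions and affine minorants", Math. Programming Study 14 (1981), 48–60.

[11] Fan, K., I. Glicksberg and A. J. Hoffman, "Systems of inequalities involving convex functions", Proc. Amer. Math. Soc. 8 (1957), 617–622.

[12] Goberna, M. A. and M. Volle, "Duality for convex infinite optimization on linear spaces", arXiv:2106.14573.

[13] Goodwin, A., A. S. Lewis, G. López-Acedo and A. Nicolae, "Stochastic and incremental subgradient methods for convex optimization on Hadamard spaces", arXiv:2412.06730.

[14] Hirai, H., "Convex analysis on Hadamard spaces and scaling problems", arXiv:2203.03193.

[15] Hurewicz, W. and H. Wallman, *Dimension Theory*, Princeton University Press, 1941.

[16] Ivanov, S., "On Helly's theorem in geodesic spaces", Electron. Res. Announc. Math. Sci. 21 (2014), 109–112; arXiv:1401.6654.

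[17] Jeroslow, R. G., "A limiting Lagrangian for infinitely constrained convex optimization in $R^n$", J. Optim. Theory Appl. 33 (1981), 479–495.

[18] Karney, D. F. and T. D. Morley, "Limiting Lagrangians: a primal approach", J. Optim. Theory Appl. 48 (1986), 163–174.

[19] Kleiner, B., "The local structure of length spaces with curvature bounded above", Math. Z. 231 (1999), 409–456.

[20] Lewis, A. S., G. López-Acedo and A. Nicolae, "Basic convex analysis in metric spaces with bounded curvature", arXiv:2302.03588.

[21] Rockafellar, R. T., *Convex Analysis*, Princeton University Press, 1970.

[22] Sturm, K.-T., "Probability measures on metric spaces of nonpositive curvature", Contemp. Math. 338 (2003), 357–390.
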